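\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\bo}{\widehat\beta^{\mathrm{or}}}
\newcommand{\sh}{\widehat\sigma}
\begin{document}
\title{\bfseries The Oracle Band of the Lambert Penalty:
Exact Endpoints for High-Dimensional Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Global minimizers of Lambert-penalized least squares are known to equal the
oracle estimator in fixed dimension, over a sufficient band of penalty levels.
We determine the band itself when the dimension $p$ is much larger than the
sample size $n$. The inactive predictors are independent Gaussian variables,
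while the response and the dependence among the $s=o(n)$ active predictors are
arbitrary. Matching necessary and sufficient conditions identify both
endpoints. They hold for every ratio of $s\log p$ to $n$, including ratios at
which restricted eigenvalue conditions fail, and they also cover MCP and SCAD.
The proof shows that the inactive predictors replace the squared loss by an
explicit loss that is successively quadratic, linear, and logarithmic in the
residual norm. For equal signals and $n$ proportional to $s\log p$, with $p$
superpolynomial in $n$, we obtain the exact signal-to-noise ratio at which the
band opens. A finite-sample sufficient band is also given for correlated
Gaussian designs, with $s$ as large as any fixed fraction of $n$ below one.
\end{abstract}

\section{Introduction}

The penalty level in sparse regression has two tasks. It must be large enough
to exclude irrelevant predictors and small enough to keep relevant ones. When a
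bounded concave penalty does both, its global minimizer can coincide with least
squares on the true support. We call the set of levels at which this happens
the oracle band. The band shows how accurately the penalty must be tuned, and
an empty band means that no tuning rule can produce the oracle estimator.

Y\"uzba\c{s}{\i} (2026) introduced the Lambert penalty and proved a uniform
oracle theorem for it (Theorem~3 there). The dimension and coefficients are
fixed, the errors are Gaussian, and the Gram matrix has a positive definite
limit. With probability tending to one, the band then contains any
deterministic interval $[\underline\lambda_n,\overline\lambda_n]$ with
$\overline\lambda_n\to0$ and $\sqrt n\,\underline\lambda_n\to\infty$. The
theorem excludes increasing dimension, vanishing signals, and nearly singular
designs. The general theory of Zhang and Zhang (2012) allows increasing
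dimension, but for Gaussian designs it needs $s\log p/n$ to be small, and its
conditions are only sufficient.

We ask where the band begins and ends when $s\log p/n$ need not be small. A new
obstruction appears in this regime. Deleting many active predictors saves their
penalty, and a selection of inactive predictors may then reproduce much of the
lost signal by chance. The oracle can be a local minimizer and still lose to
such a distant competitor. Deciding when this happens requires the optimal
value of a random nonconvex problem.

Our contribution is to compute that value to first order and to derive the band
from it. Theorem~\ref{thm:main} gives both endpoints.
Corollary~\ref{cor:equal} turns them into an explicit phase boundary and
compares Lambert with MCP and SCAD. Theorem~\ref{thm:cor} gives a sufficient
band for correlated designs in every dimension. Section~\ref{sec:related}
relates these results to earlier work, and the supplement contains all proofs.

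\section{The penalty class and the oracle band}

For $v\in\R^n$, write $\|v\|_n^2=\|v\|_2^2/n$. Given $y\in\R^n$,
$X\in\R^{n\times p}$, and $\lambda>0$, consider
\[
 Q_\lambda(b)=\tfrac12\|y-Xb\|_n^2+P_\lambda(b),\qquad
 P_\lambda(v)=\sum_jp_\lambda(|v_j|),\qquad
 p_\lambda(t)=\lambda^2\rho(t/\lambda).
\]
The shape $\rho$ is fixed, concave, and nondecreasing on $[0,\infty)$. We
assume that, for some $\gamma>1$,
\begin{equation}
 \rho_0(t):=\int_0^t(1-x/\gamma)_+\,dx\ \leq\ \rho(t)\ \leq\ \min(t,\gamma/2).
 \label{eq:class}
\end{equation}
Equation~\eqref{eq:class} places $\rho$ between the MCP and the capped
$\ell_1$ penalty with the same initial slope and the same plateau. Put
$\bar\rho=\gamma/2-\rho$, and let $\kappa\leq\gamma$ be the first zero of
$\bar\rho$.

The Lambert shape has $\rho(0)=0$ and $\rho'(t)=e^w(1-w)$ on $[0,e]$, where
$we^w=t$. It equals $(e^2-1)/4$ for $t\geq e$.

\begin{proposition}[Three penalties in the class]\label{prop:class}
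Equation~\eqref{eq:class} holds for Lambert with
$(\gamma,\kappa)=((e^2-1)/2,e)$, for MCP (Zhang, 2010) with $\kappa=\gamma$,
and for SCAD (Fan and Li, 2001) with $(\gamma,\kappa)=(a+1,a)$.
\end{proposition}
The proof is in Supplementary Section~\ref{sec:p1}.

Let $S$ be the active set, $s=|S|\geq1$, and $N$ its complement. The oracle
estimator $\bo$ is least squares on the columns in $S$, with $\bo_N=0$. Define
\[
 R(b)=\|y-X_Sb\|_n^2\quad(b\in\R^S),\qquad \sh^2=R(\bo_S).
\]
The \emph{oracle band} $\mathcal B$ is the set of $\lambda>0$ for which $\bo$
is the unique global minimizer of $Q_\lambda$. The larger set $\mathcal B'$
consists of the levels for which $\bo$ is a global minimizer.

\section{Related oracle results}\label{sec:related}

Kim, Choi, and Oh (2008) proved global optimality of the oracle for SCAD when
$p\leq n$. Zhang and Zhang (2012), the closest general work, treated $p>n$
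under sparse eigenvalue or invertibility conditions. Conditions of the same
kind underlie the results for computed or stationary solutions in Zhang (2010),
Wang, Liu, and Zhang (2014), and Loh and Wainwright (2017). For Gaussian
designs they require $n$ to exceed a constant multiple of $s\log(p/s)$. Shen,
Pan, Zhu, and Zhou (2013) instead use a separation condition, for the $\ell_0$
penalty and for a truncated $\ell_1$ penalty whose second parameter is chosen
to approximate it. None of these results locates the upper endpoint of the band
for a fixed shape when $n$ is proportional to $s\log p$.

For noiseless data, Woodworth and Chartrand (2016) prove exact recovery with
shrinkage-induced penalties, and Sakata and Obuchi (2021) predict
reconstruction limits for SCAD and MCP by the replica method. Wang, Wainwright,
and Ramchandran (2010) give limits that apply to every estimator. Our question
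concerns one specified criterion, and its answer depends on the penalty.

Several tools below have precedents. Unbiased rounding is Maurey's empirical
method (Pisier, 1981). Bounding all partial sums at once is the first-moment
method for the generalized random energy model (Derrida, 1985). Our competitor
is built by matching pursuit (Mallat and Zhang, 1993); its logarithmic phase
parallels the encoder of Venkataramanan, Sarkar, and Tatikonda (2014).
Theorem~\ref{thm:cor} combines the null consistency of Zhang and Zhang (2012)
with the exact relaxation of $\ell_0$ of Soubies, Blanc-F\'eraud, and Aubert
(2015). The main new step is Lemma~\ref{lem:lower}, which shows that no use of
the inactive predictors improves on the greedy one to first order.

\section{Exact oracle equivalence in increasing dimension}

For each $n$, let $y$ and $X_S$ be deterministic. Assume that $X_S$ has full
column rank, that $\sh>0$, and that $\|X_j\|_n^2\leq2$ and $\bo_j\neq0$ for
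$j\in S$. Let $X_N$ have independent $N(0,1)$ entries, and suppose that
\begin{equation}
 s=o(n),\qquad p/n\to\infty,\qquad \log p=o(n).
 \label{eq:regime}
\end{equation}
Equation~\eqref{eq:regime} allows $s\log p/n$ to vanish, converge, or diverge.
Because the sequence $(X_S,y)$ is arbitrary, conditioning extends the result to
any random pair independent of $X_N$. No error distribution and no lower bound
on the eigenvalues of $X_S^\T X_S/n$ is imposed.

Put $L=\log(p/n)$, $\theta=\sqrt{2L/n}$, and $\Lambda=\lambda/\theta$. Define
\begin{equation}
 \psi_\lambda(t)=\frac12\min\Big\{1,\frac{\Lambda}{\sqrt t},
 \frac{\gamma\Lambda^2}{t}\Big\},\qquad
 \Phi_\lambda(R)=\int_0^R\psi_\lambda,\qquad
 \Psi_\lambda(R)=\int_{\sh^2}^R\psi_\lambda .
 \label{eq:psi}
\end{equation}
The three terms in Equation~\eqref{eq:psi} are the prices of three ways to
handle a unit of squared residual at level $t$. It can be left unfitted,
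removed by many small inactive coefficients, or removed by inactive
coefficients on the plateau. We call $\Phi_\lambda$ the effective loss.

The penalty saved by moving the active coefficients from the plateau to $b$ is
$\Delta_\lambda(b)=\lambda^2\sum_{j\in S}\bar\rho(|b_j|/\lambda)$. For $c>0$,
consider the condition
\begin{equation}
 \Delta_\lambda(b)\leq c\,\Psi_\lambda(R(b))\qquad\text{for every }b\in\R^S.
 \label{eq:condition}
\end{equation}
Equation~\eqref{eq:condition} involves only $X_S$, $y$, and $p$. After division
by $\lambda^2$, its left side is nondecreasing and its right side is
nonincreasing in $\lambda$, and both are continuous. It therefore holds exactly
on an interval $(0,\lambda_+(c)]$, where $\lambda_+(c)=0$ if it never holds.
Finally, put $\lambda_-=\sh\sqrt{2\log(p)/n}$.

\begin{theorem}[Exact oracle band]\label{thm:main}
Under these assumptions, for every fixed $\delta\in(0,1)$, with probability
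tending to one,
\begin{equation}
\begin{aligned}
 \big[(1+\delta)\lambda_-,\ (1-\delta)\lambda_+(1-\delta)\big]
 &\subseteq\mathcal B\subseteq\mathcal B'\\
 &\subseteq\big[(1-\delta)\lambda_-,\ (1+\delta)\lambda_+(1+\delta)\big],
\end{aligned}
\label{eq:band}
\end{equation}
where an interval with reversed endpoints is empty. If $sL=O(n)$, then
$\lambda_+(1-\delta)$ and $\lambda_+(1+\delta)$ can both be replaced by
$\lambda_+(1)$.
\end{theorem}
The proof is in Supplementary Section~\ref{sec:p2}.

Both inclusions in Equation~\eqref{eq:band} are simultaneous in $\lambda$, so
they apply to data-dependent levels. Taking $b=\bo_S$ in
Equation~\eqref{eq:condition} gives the familiar local requirement
$\kappa\lambda\leq\min_{j\in S}|\bo_j|$. The other choices of $b$ account for
the distant competitors.

\subsection{The phase boundary for equal signals}

For $z\geq0$ and $\alpha>0$, define
\begin{equation}
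\begin{gathered}
 U(z)=\begin{cases}z^2+2z,&z\leq\gamma-1,\\
 \gamma^2e^{2(z+1)/\gamma-2}-1,&z>\gamma-1,\end{cases}\\
 \nu_*(\alpha)=\max_{0\leq t\leq\kappa}
 \Big\{\frac{t}{\sqrt\alpha}+\sqrt{U(\bar\rho(t)/\alpha)}\Big\}^2 .
\end{gathered}
\label{eq:nustar}
\end{equation}

\begin{corollary}[Critical signal-to-noise ratio]\label{cor:equal}
Let $X$ have independent $N(0,1)$ entries, and let $y=X\beta^0+\varepsilon$
with $\varepsilon\sim N(0,\sigma^2I_n)$ independent of $X$. Suppose that the
$s$ nonzero entries of $\beta^0$ have equal magnitudes, that
$\log n=o(\log p)$ and $\log p=o(n)$, and that
\[
 \frac{n}{2s\log p}\to\alpha\in(0,\infty),\qquad
 \frac{\|\beta^0\|_2^2}{\sigma^2}\to\nu\in(0,\infty).
\]
With probability tending to one, $\mathcal B$ is nonempty if
$\nu>\nu_*(\alpha)$, and $\mathcal B'$ is empty if $\nu<\nu_*(\alpha)$. For
$\alpha\leq1/4$,
\begin{equation}
 1+\nu_*(\alpha)=\gamma^2e^{2/\gamma-2}\,e^{1/\alpha}.
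 \label{eq:closed}
\end{equation}
\end{corollary}
The proof is in Supplementary Section~\ref{sec:p3}.

In this regime the bound of Wang, Wainwright, and Ramchandran (2010) requires
$1+\nu\geq e^{1/\alpha}$ for support recovery by any method.
Equation~\eqref{eq:closed} exceeds that bound by a factor that depends only on
the height of the plateau. By contrast, the oracle is already a stationary
point at some level when $\nu>\kappa^2/\alpha$. For small $\alpha$, global
optimality therefore needs a far stronger signal than stationarity.

Table~\ref{tab:constants} compares the three penalties. Its last column follows
from Equation~\eqref{eq:nustar}, because $U(z)\sim2z$ at zero and
$\bar\rho(t)\leq(\kappa-t)^2/2$ on $[0,\kappa]$ for each of them. Lambert needs
less signal than MCP when $\alpha$ is large and more when $\alpha\leq1/4$. It
needs less than SCAD in both cases.

\begin{table}[ht]\centering
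\caption{Constants in the critical signal-to-noise ratio. Smaller is better.}
\label{tab:constants}
\begin{tabular}{lcc}\toprule
Penalty&$(1+\nu_*)e^{-1/\alpha}$ for $\alpha\leq1/4$&
$\lim_{\alpha\to\infty}\alpha\nu_*=\kappa^2$\\\midrule
Lambert&2.58&7.39\\
MCP, $\gamma=3$&2.37&9.00\\
SCAD, $a=3.7$&4.58&13.69\\\bottomrule
\end{tabular}
\end{table}

\section{Correlated designs and linear sparsity}

Now let the rows of $X$ be independent $N(0,\Sigma)$, with the eigenvalues of
$\Sigma$ in $[\phi,1/\phi]$ for some $\phi>0$. Let $y=X\beta^0+\varepsilon$,
where $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$ and $\beta^0$
has support $S$. Put $\beta_{\min}=\min_{j\in S}|\beta_j^0|$.
Equation~\eqref{eq:regime} is not assumed.

\begin{theorem}[A finite-sample band]\label{thm:cor}
Let $\delta\in(0,1)$ and $s\leq(1-\delta)n$. There are $c,C>0$, depending only
on $(\gamma,\phi,\delta)$, such that for $\log(2p)\leq t\leq cn$, with
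probability at least $1-Ce^{-t}$, the band $\mathcal B$ contains every
$\lambda$ with
\begin{equation}
 C\sigma\sqrt{t/n}\ \leq\ \lambda\ \leq\
 c\,\beta_{\min}\exp\Big\{-(1+\delta)\frac{s\log(ep/s)}{n-s}\Big\}.
 \label{eq:corband}
\end{equation}
\end{theorem}
The proof is in Supplementary Section~\ref{sec:p4}.

With $p$ and $\beta^0$ fixed and $t\to\infty$ slowly,
Equation~\eqref{eq:corband} recovers the band of Y\"uzba\c{s}{\i} (2026) for
Gaussian designs. When $s\log p/n$ is small, it has the usual order. For
smaller samples the exponential factor narrows the band, but sufficiently
strong signals keep it open even when $n$ is proportional to $s$.

\section{Discussion and limitations}

The effective loss depends on the penalty only through its initial slope and
its plateau. The logarithmic transition of the Lambert rule thus has no
first-order effect on how well inactive predictors can imitate a signal. It
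enters through $\Delta_\lambda$, which measures the gain from shrinking active
coefficients. This explains the reversal in Table~\ref{tab:constants}: Lambert
flattens earlier than MCP with $\gamma=3$, but its plateau is higher.

The results concern global minimizers. They do not show that coordinate descent
finds one or that cross-validation selects a level in the band. The exact
endpoints require independent Gaussian inactive columns, without empirical
rescaling, and Theorem~\ref{thm:cor} is only sufficient. When $sL/n\to\infty$,
Theorem~\ref{thm:main} is sharp in the constant $c$ of
Equation~\eqref{eq:condition}, but the ratio
$\lambda_+(1+\delta)/\lambda_+(1-\delta)$ need not be close to one.

\section{Conclusion}

The oracle band of the Lambert penalty begins at the universal threshold. It
ends where the penalty saved on the active coefficients first exceeds the
increase in the effective loss. The same description holds for MCP and SCAD,
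and it remains valid at sample sizes too small for restricted eigenvalue
arguments. Exact endpoints for correlated inactive predictors are left open.

\bigskip
\begin{center}{\Large\bfseries Supplementary material}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}

\section{Preliminary bounds}

Equation~\eqref{eq:class} and $\gamma>1$ give
\begin{equation}
 \tfrac\lambda2\min(t,\gamma\lambda)\leq p_\lambda(t)\leq
 \min(\lambda t,\gamma\lambda^2/2),\qquad p_\lambda(t)+t^2/2\geq\lambda t.
 \label{eq:basic}
\end{equation}
For fixed $t$, the ratio $p_\lambda(t)/\lambda$ is nondecreasing in $\lambda$,
by concavity of $\rho$. Also, $p_\lambda(t)$ is concave in $\lambda^2$, being
the perspective of the concave function $z\mapsto\rho(\sqrt z)$. Define the gap
\[
 H_\lambda(b)=Q_\lambda(b)-\frac{\sh^2}2-\frac{\gamma s\lambda^2}2
 =F(b)+P_\lambda(b_N)-\Delta_\lambda(b_S),
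\]
where $F(b)=(\|y-Xb\|_n^2-\sh^2)/2$. Since $H_\lambda(\bo)\leq0$, we have
$\lambda\in\mathcal B$ whenever $H_\lambda(b)>0$ for all $b\neq\bo$. By
concavity in $\lambda^2$, the levels with this last property form an interval.

Let $M_A$ be the orthogonal projection onto the complement of the span of the
columns in $A$. With $g=X_N^\T M_Sy/n$, expansion of the square gives
\begin{equation}
 F(b)=\tfrac12\|X(b-\bo)\|_n^2-g^\T b_N .
 \label{eq:expand}
\end{equation}

We use the following bounds for an $m\times k$ standard Gaussian matrix
(Davidson and Szarek, 2001, Theorem~II.13). Its largest singular value is at
most $\sqrt m+\sqrt k+x$, and for $m\geq k$ its smallest is at least
$\sqrt m-\sqrt k-x$, each with probability at least $1-e^{-x^2/2}$. The next
lemma is a standard consequence of the block decomposition of Cand\`es,
Romberg, and Tao (2006).

\begin{lemma}\label{lem:curv}
Let $Z\in\R^{n\times p}$ satisfy $a_-\|v\|_2\leq\|Zv\|_n\leq a_+\|v\|_2$, with
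$a_->0$, whenever $v_N$ has at most $k\geq1$ nonzero entries. For each
$\eta\in(0,1)$ there is $c_0=c_0(\eta,a_-,a_+)>0$ such that, for all $\lambda$
and $v$ with $P_\lambda(v_N)\leq c_0k\lambda^2$,
\[
 \|Zv\|_n^2\geq(1-\eta)a_-^2\|v\|_2^2-\eta P_\lambda(v_N).
\]
\end{lemma}
\begin{proof}
Write $P=P_\lambda(v_N)$. By Equation~\eqref{eq:basic}, the entries of $v_N$
of magnitude at most $\gamma\lambda$ have $\ell_1$ norm at most $2P/\lambda$,
and there are at most $2P/\lambda^2$ others. Split $v_N$ into blocks
$v^0,v^1,\ldots$ of size $k$ in decreasing order of magnitude. Then
\[
 \sum_{i\geq1}\|v^i\|_2\leq\|v_N\|_1/\sqrt k
 \leq2\sqrt{c_0P}+\sqrt{2c_0}\,\|v\|_2 .
\]
The triangle inequality gives
$(a_--2a_+\sqrt{2c_0})\|v\|_2\leq\|Zv\|_n+4a_+\sqrt{c_0P}$. Take $c_0$ small,
square, and use $(x+z)^2\leq x^2/(1-\eta/2)+2z^2/\eta$.
\end{proof}

\section{A lower bound by the effective loss}

For $x>1$, the set $\{t>0:\psi_\lambda(t)>1/(2x)\}$ has length
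$\Lambda^2\min(x^2,\gamma x)$. Hence, for every $w\geq1$,
\begin{equation}
 \Phi_\lambda(R)\leq\frac R{2w}+\int_0^\infty\Big(\psi_\lambda-\frac1{2w}\Big)_+
 =\frac R{2w}+\frac{\Lambda^2}2\int_1^w\min(1,\gamma/x)\,dx .
 \label{eq:dual}
\end{equation}
For $D\subseteq S$, let $R_D(b)=\|M_{S\setminus D}(y-X_Db_D)\|_n^2$. This is
the smallest value of $R$ among active vectors that agree with $b$ on $D$.

\begin{lemma}\label{lem:lower}
Assume the setting of Theorem~\ref{thm:main}. Let $\lambda=\lambda_n>0$ and
$k_n=o(n)$ be deterministic, and fix $\eta>0$. With probability tending to one,
\[
 \tfrac12\|y-Xb\|_n^2+P_\lambda(b_N)\geq\Phi_\lambda(R_D(b))
 -\eta\{\Lambda^2+\lambda^2|D|+P_\lambda(b_N)\}
\]
for all $b$ with $P_\lambda(b_N)\leq k_n\lambda^2$ and all
$D\subseteq\{j\in S:|b_j|\leq\gamma\lambda\}$.
\end{lemma}

\begin{proof}
Dividing $y$ and $b$ by $\lambda$, we may take $\lambda=1$, so that
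$\Lambda^2=\theta^{-2}=n/(2L)$. Fix an integer $J\geq1$ and
$\zeta\in(0,1/2)$, and let $\mathcal G=(\gamma/J)\mathbb Z\cap[-\gamma,\gamma]$.
Below, $n$ is large and $C$ depends only on $\gamma$.

\emph{Step 1: an exponential moment.} A configuration consists of
\begin{itemize}
\item a set $D\subseteq S$ with values $b_j\in\mathcal G$;
\item a set $T\subseteq N$ with $|T|\leq2k_n$;
\item a set $I\subseteq N\setminus T$ with nonzero values $b_j\in\mathcal G$;
\item a number $w\in\{1+\theta^2\gamma i/J:i=0,\ldots,Jp\}$ with
$w\geq1+\theta^2\|b_I\|_1$.
\end{itemize}
Fix a configuration. List $I$ as $j_1,\ldots,j_k$ in decreasing order of
$m_i=|b_{j_i}|$, breaking ties by index. The projection
$M=M_{(S\setminus D)\cup T}$ almost surely has rank $d=n-s+|D|-|T|$, and
$d/n\to1$ uniformly over configurations. Put
\[
\begin{gathered}
 r=M_{S\setminus D}(y-X_Db_D),\qquad r_0=Mr,\qquad
 r_i=r_{i-1}-b_{j_i}MX_{j_i},\\
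 w_0=w,\qquad w_i=w_{i-1}-\theta^2m_i\geq1,\qquad V=\|r_0\|_n^2/\|r\|_n^2,
\end{gathered}
\]
where $\|r\|_n\geq\sh>0$. Define
\begin{align*}
 \xi_0&=(1-\zeta)\frac n2\log\frac1V-\frac{|T|}2\log\frac2\zeta,\\
 \xi_i&=\frac L{m_i}\Big(\frac{\|r_{i-1}\|_n^2}{w_{i-1}}
 -\frac{\|r_i\|_n^2}{w_i}\Big)+\frac d2\log\frac{w_{i-1}}{w_i},
 \qquad 1\leq i\leq k.
\end{align*}
If $T$ is empty, then $\xi_0=0$. Otherwise rotation invariance gives
$V\sim\mathrm{Beta}(d/2,|T|/2)$. For $z>1$, the digamma function at $z$ lies
between $\log(z-1)$ and $\log z$. With $x=(1-\zeta)n/2$, therefore,
\[
 \E V^{-x}=\frac{\Gamma(\frac{d+|T|}2)\,\Gamma(\frac d2-x)}
 {\Gamma(\frac d2)\,\Gamma(\frac{d+|T|}2-x)}
 \leq\Big(\frac{n/2}{d/2-x-1}\Big)^{|T|/2}\leq(2/\zeta)^{|T|/2}.
\]
Thus $\E e^{\xi_0}\leq1$. Given $X_T,X_{j_1},\ldots,X_{j_{i-1}}$, the vector
$MX_{j_i}$ is standard Gaussian on the range of $M$, which contains $r_{i-1}$.
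For $Z\sim N(0,I_d)$ and $u\in\R^d$,
\[
 \E e^{-\tau\|u-mZ\|_2^2}
 =(1+2\tau m^2)^{-d/2}\exp\Big(-\frac{\tau\|u\|_2^2}{1+2\tau m^2}\Big).
\]
Take $m=m_i$ and $\tau=L/(nm_iw_i)$, so that $1+2\tau m^2=w_{i-1}/w_i$. Then
$e^{\xi_i}$ has conditional mean one, and hence
$\E\exp(\xi_0+\cdots+\xi_k)\leq1$.

\emph{Step 2: a union bound.} The number of configurations with $|D|=\ell$ and
$|T|+|I|=q$ is at most $(Jp+1)\binom s\ell\binom pq(2J+1)^{\ell+q}$. Apply the
inequality $x\log(en/x)\leq\zeta n+x\log(1/\zeta)$ to $x=\ell$ and $x=q$. Since
$L\to\infty$ and $\log p=o(n)$, the logarithm of this number is at most
$qL+\zeta L(\ell+q)+3\zeta n$. By Markov's inequality, with probability at
least $1-(p+1)^2e^{-\zeta n}$, every configuration satisfies
\begin{equation}
 \xi_0+\cdots+\xi_k\leq qL+\zeta L(\ell+q)+4\zeta n.
 \label{eq:union}
\end{equation}
We work on this event and on $\{\max_j\|X_j\|_n^2\leq2\}$, whose probability
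also tends to one.

\emph{Step 3: summation by parts.} Take a configuration with
$w=1+\theta^2\|b_I\|_1$, so that $w_k=1$. Keeping only $j_1,\ldots,j_i$ in $I$,
with the same $w$, gives a configuration with the same $\xi_0,\ldots,\xi_i$.
By Equation~\eqref{eq:union}, every partial sum of the sequence
\[
 \xi_0-(1+\zeta)L|T|-\zeta L\ell-4\zeta n,\quad
 \xi_1-(1+\zeta)L,\quad\ldots,\quad\xi_k-(1+\zeta)L
\]
is nonpositive. Its sum against the nonincreasing positive weights
$\gamma/(1-\zeta),m_1,\ldots,m_k$ is therefore nonpositive. Divide that sum by
$2L$. The residual terms telescope, and we obtain
\begin{align*}
 \frac{\|r_k\|_n^2}2+\frac{\gamma|T|}2+\sum_i\frac{m_i}2
 \geq{}&\frac{\gamma\Lambda^2}2\log\frac1V+\frac{\|r_0\|_n^2}{2w}
 +\frac{\Lambda^2}2\sum_im_i\log\frac{w_{i-1}}{w_i}\\
 &-C\zeta(\Lambda^2+\ell+q).
\end{align*}
Here a factor $d/n$ on the last sum was replaced by one, which is allowed
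because $\Lambda^2m_i\log(w_{i-1}/w_i)\leq m_i^2\leq\gamma^2$. Since
$m_i=\Lambda^2(w_{i-1}-w_i)$ and $m_i\leq\gamma$,
\begin{align*}
 \rho_0(m_i)-\frac{m_i}2+\frac{\Lambda^2}2m_i\log\frac{w_{i-1}}{w_i}
 &=\frac{\Lambda^2}2\int_{w_i}^{w_{i-1}}
 \Big(1-\frac{m_i}\gamma+\frac{m_i}\gamma\cdot\frac\gamma x\Big)dx\\
 &\geq\frac{\Lambda^2}2\int_{w_i}^{w_{i-1}}\min(1,\gamma/x)\,dx .
\end{align*}
Add these inequalities to the previous one and apply
Equation~\eqref{eq:dual} with $R=\|r_0\|_n^2=VR_D(b)$. The bound
$\psi_1(t)\leq\gamma\Lambda^2/(2t)$ gives
$\Phi_1(VR_D(b))+(\gamma\Lambda^2/2)\log(1/V)\geq\Phi_1(R_D(b))$. Hence
\begin{equation}
 \frac{\|r_k\|_n^2}2+\frac{\gamma|T|}2+\sum_i\rho_0(m_i)
 \geq\Phi_1(R_D(b))-C\zeta(\Lambda^2+\ell+q).
 \label{eq:grid}
\end{equation}

\emph{Step 4: rounding.} Let $b$ and $D$ be as in the lemma. Put
$T=\{j\in N:|b_j|>\gamma\}$ and $W=\gamma|D|+2P_1(b_N)$. By
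Equation~\eqref{eq:basic}, $|T|\leq\min(2k_n,W)$, and the entries of $b$ in
$D\cup(N\setminus T)$ have $\ell_1$ norm at most $W$. Round these entries
independently and without bias to adjacent points of $\mathcal G$, obtaining
$\tilde b$. The variance of entry $j$ is at most $\gamma|b_j|/J$.

Each outcome defines a configuration as in Step~3, with $I$ the support of
$\tilde b$ in $N\setminus T$ and $r_k=M(y-X\tilde b)$. Taking expectations over
the rounding only,
\[
\begin{gathered}
 \E\|r_k\|_n^2\leq\|y-Xb\|_n^2+2\gamma W/J,\qquad \E q\leq(J+1)W,\\
 \E\big|R_D(\tilde b)^{1/2}-R_D(b)^{1/2}\big|\leq(2\gamma W/J)^{1/2}.
\end{gathered}
\]
Rounding never reverses a sign, so concavity of $\rho_0$ gives
$\gamma|T|/2+\E\sum_i\rho_0(m_i)\leq P_1(b_N)$. The map
$z\mapsto\Phi_1(z^2)$ is $\Lambda$-Lipschitz. Averaging
Equation~\eqref{eq:grid} thus proves the required inequality with error at most
$C(J^{-1/2}+\zeta J)(\Lambda^2+W)$. Choose $J$ large and then $\zeta$ small.
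\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Proposition~\ref{prop:class}}\label{sec:p1}
\begin{proof}
In all three cases $\rho'$ decreases from one to zero and is concave on
$[0,\kappa]$. For Lambert this follows from $\rho''=-w/(1+w)$. Moreover,
$\rho(\kappa)=\gamma/2$ and $\kappa\leq\gamma$, and the upper bound follows.
The function $\rho'-\rho_0'$ vanishes at zero, is concave on $[0,\kappa]$, and
is nonpositive afterwards. It is therefore first nonnegative and then
nonpositive. Its total integral is zero, so $\rho\geq\rho_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:p2}
\begin{proof}
The entries of $g$ are independent $N(0,\sh^2/n)$, so
$\|g\|_\infty/\lambda_-\to1$ in probability.

\emph{Step 1: localization.} For the first inclusion, we may assume that the
inner interval is nonempty. By concavity in $\lambda^2$, it suffices to take
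$\lambda$ to be either endpoint and to show that $H_\lambda(b)\leq0$ forces
$b=\bo$. Since $\log p\geq L$, we have $\Lambda\geq(1+\delta)\sh$ and
$\Phi_\lambda(\sh^2)=\sh^2/2$.

Suppose that $H_\lambda(b)\leq0$. Let $D=\{j\in S:|b_j|<\kappa\lambda\}$, and
abbreviate $P=P_\lambda(b_N)$, $\Delta=\Delta_\lambda(b_S)$, and
$\Psi=\Psi_\lambda(R_D(b))$. Equation~\eqref{eq:condition} holds with
$c=1-\delta$ at the level $\lambda/(1-\delta)$. Apply it to the active vector
that attains $R_D(b)$. Because $\Psi_\lambda/\lambda^2$ is nonincreasing in
$\lambda$,
\[
 \max\{\Delta,\ \bar\rho((1-\delta)\kappa)\lambda^2|D|\}
 \leq\lambda^2\sum_{j\in D}\bar\rho((1-\delta)|b_j|/\lambda)\leq(1-\delta)\Psi,
\]
where $\bar\rho((1-\delta)\kappa)>0$. Also
$P\leq\sh^2/2+\Delta\leq\Lambda^2+\Delta$, so
$P/\lambda^2\leq\theta^{-2}+\gamma s/2=o(n)$. Let $C$ denote constants
depending only on $\delta$ and $\rho$. Lemma~\ref{lem:lower} gives
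\[
 0\geq H_\lambda(b)\geq\Psi-\Delta-C\eta(\Lambda^2+\Psi)
 \geq\delta\Psi-C\eta(\Lambda^2+\Psi).
\]
For small $\eta$, it follows that $\Delta\leq\Psi\leq C\eta\Lambda^2$. Apply
Lemma~\ref{lem:lower} again, at the level $\lambda/(1+\delta)$ and with $D$
empty. Since $P_{\lambda/(1+\delta)}(b_N)\leq P/(1+\delta)$,
\[
 0\geq H_\lambda(b)\geq\frac{\delta}{1+\delta}P-\Delta-\eta(\Lambda^2+P).
\]
Thus, for any sufficiently small fixed $\eta$, with probability tending to one,
\begin{equation}
 H_\lambda(b)\leq0\quad\Longrightarrow\quad
 P_\lambda(b_N)\leq C\eta\lambda^2/\theta^2 .
 \label{eq:local}
\end{equation}

\emph{Step 2: exact equality.} Let the columns of $Z_S/\sqrt n$ be an
orthonormal basis for the span of $X_S$, and put $Z=(Z_S,X_N)$. Let
$k=\lfloor c_1/\theta^2\rfloor$, so that $k=o(n)$ and
$\log\binom pk\leq c_1n$ for large $n$. Apply the singular value bounds to
$X_A$ and to $Z_S^\T X_A/\sqrt n$ for all $A\subseteq N$ of size $k$. Since
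$s=o(n)$, the hypothesis of Lemma~\ref{lem:curv} holds with probability tending
to one, with $a_\pm$ as close to one as desired if $c_1$ is small.

Fix $\eta_1=\delta/4$. Choose $c_1$ and the tolerance in Lemma~\ref{lem:curv}
small, and then choose $\eta$ in Equation~\eqref{eq:local} so that the lemma
applies. Put $h=b_S-\bo_S$. Whenever $H_\lambda(b)\leq0$, we obtain
\[
 \|X(b-\bo)\|_n^2\geq(1-\eta_1)(\|X_Sh\|_n^2+\|b_N\|_2^2)-\eta_1P .
\]
Equation~\eqref{eq:condition} and $\psi_\lambda\leq1/2$ give
$\Delta\leq(1-\delta)\|X_Sh\|_n^2/2$. Equations~\eqref{eq:basic}
and~\eqref{eq:expand} now yield
\[
 0\geq H_\lambda(b)\geq\frac{\delta-\eta_1}2\|X_Sh\|_n^2
 +\{(1-\eta_1)\lambda-\|g\|_\infty\}\|b_N\|_1 .
\]
Both coefficients are positive with probability tending to one, so $b=\bo$.
This proves the first inclusion.

\emph{Step 3: small levels.} Fix a new $\eta\in(0,\delta)$ with
$(1+\delta)(1-3\eta)\geq1$ and $\gamma(1-\eta)^2\geq1$. If
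$\lambda<\|g\|_\infty$, a small move in one inactive coordinate improves on
$\bo$, by Equations~\eqref{eq:basic} and~\eqref{eq:expand}. Hence, with
probability tending to one, $\mathcal B'$ contains no level below
$(1-\eta)\lambda_-$. It remains to exclude every level at or above
\[
 \lambda=\max\{(1-\eta)\lambda_-,\ (1+\delta)\lambda_+(1+\delta)\}.
\]

\emph{Step 4: a greedy competitor.} Since $\lambda>\lambda_+(1+\delta)$, there
is a deterministic $b_S$ with
$\Delta_\lambda(b_S)>(1+\delta)\Psi_\lambda(R(b_S))$. Put
$t_*=\max(\sh^2,\Lambda^2)$, which is at most $\gamma\Lambda^2$. Start from the
residual $r=y-X_Sb_S$, and inspect the inactive columns one at a time while
$t=\|r\|_n^2$ exceeds $t_*$. Accept the column $X_j$ if
\[
 X_j^\T r/n\geq(1-\eta)\theta\sqrt t\qquad\text{and}\qquad
 \|X_j\|_n^2\leq1+\eta .
\]
For an accepted column, set $b_j=z$ and replace $r$ by $r-zX_j$. Here
$z=\theta\sqrt t$ if $t>\gamma^2\Lambda^2$, and $z=\eta\theta\sqrt t$
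otherwise. If the new squared residual $t'$ would fall below $t_*$, reduce $z$
so that $t'=t_*$. All other inactive coefficients are zero.

Each step satisfies $t-t'\geq2(1-\eta)\theta\sqrt t\,z-(1+\eta)z^2$. There are
two cases.
\begin{itemize}
\item If $t\leq\gamma^2\Lambda^2$, then $t-t'\geq2(1-2\eta)\theta\sqrt t\,z$.
Hence $\psi_\lambda(t)(t-t')\geq(1-2\eta)\lambda z$.
\item If $t>\gamma^2\Lambda^2$, then $t-t'\geq(1-3\eta)\theta^2t$. For large
$n$ this also holds after a reduction of $z$, since then
$t-t'\geq(1-1/\gamma)t$. Hence
$\psi_\lambda(t)(t-t')\geq(1-3\eta)\gamma\lambda^2/2$.
\end{itemize}
Because $\psi_\lambda$ is nonincreasing, both cases give
$(1-3\eta)p_\lambda(z)\leq\int_{t'}^t\psi_\lambda$. They also show that this
integral is at least $(1-3\eta)\eta\lambda^2$ at every unreduced step. The
integrals sum to at most $\Psi_\lambda(R(b_S))\leq\gamma s\lambda^2/2$, so the
procedure stops after $O(s)$ acceptances.

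By rotation invariance, the conditional probability of acceptance does not
depend on the past. It is at least
\[
 \Pr\{N(0,1)\geq(1-\eta)\sqrt{2L}\}-\Pr\{\chi_n^2>(1+\eta)n\}\geq e^{-(1-\eta)L}
\]
for large $n$, since $L\to\infty$ and $L=o(n)$. As
$(p-s)e^{-(1-\eta)L}\geq ne^{\eta L}/2$, the procedure stops before the columns
run out, with probability tending to one.

The final squared residual lies in $[\sh^2,t_*]$, and $\psi_\lambda=1/2$ in the
interior of that interval. The resulting $b$ therefore satisfies $F(b)\geq0$
and
\[
 H_\lambda(b)\leq\frac{\Psi_\lambda(R(b_S))}{1-3\eta}-\Delta_\lambda(b_S)<0 .
\]
Since $F(b)\geq0$, the ratio $H_\mu(b)/\mu^2$ is nonincreasing in $\mu$. Thus
$H_\mu(b)<0$ for all $\mu\geq\lambda$. On the other hand, $\mu\in\mathcal B'$
requires $|\bo_j|\geq\kappa\mu$ for all $j\in S$. Otherwise, shrinking that
coordinate lowers the penalty to first order and raises the loss only to second
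order. So $\mu\in\mathcal B'$ implies $H_\mu(b)\geq H_\mu(\bo)=0$. This
excludes every $\mu\geq\lambda$ and proves Equation~\eqref{eq:band}.

\emph{Step 5: the case $sL=O(n)$.} Let $\lambda\geq\lambda_-/\sqrt\gamma$ and
$\mu=(1+\delta)\lambda$. For $t\leq\gamma^2\Lambda^2$ we have
$\psi_\lambda(t)/\lambda^2\geq(1+\delta)\psi_\mu(t)/\mu^2$. Since
$\sh^2\leq\gamma\Lambda^2$,
\[
 \Psi_\mu(\gamma^2\Lambda^2)/\mu^2\geq(\gamma-1)/(8\theta^2)\geq c_2s
\]
for a constant $c_2>0$. Put $\delta'=\delta\min(1,c_2/\gamma)$. For each
$R\geq\sh^2$, it follows that either
$\Psi_\lambda(R)/\lambda^2\geq(1+\delta')\Psi_\mu(R)/\mu^2$ or
$\Psi_\lambda(R)/\lambda^2\geq\gamma s$. In the second case
$\Delta_\lambda\leq\Psi_\lambda(R)/2$. Consequently, for $c\geq1$,
\[
 (1+\delta)\lambda\leq\lambda_+(c)\quad\Longrightarrow\quad
 \lambda\leq\lambda_+(c/(1+\delta')).
\]
Use this with $c=1$ and $c=1+\delta'$, together with Equation~\eqref{eq:band}
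for the slack $\delta'/2$. For small $\delta$, both inclusions then hold with
$\lambda_+(1)$ and factors $1\pm O(\delta)$. Since $\delta$ is arbitrary, the
last assertion follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:equal}}\label{sec:p3}
\begin{proof}
Condition on $(X_S,y)$, which meets the assumptions of Theorem~\ref{thm:main}
with probability tending to one. We have $L/\log p\to1$. In probability,
$\sh/\sigma\to1$, $s\lambda_-^2/\sigma^2\to1/\alpha$, and
$\|X_S^\T X_S/n-I_s\|_{\mathrm{op}}\to0$. Moreover,
$\|\bo-\beta^0\|_\infty=O_p(\sigma\sqrt{\log(n)/n})=o_p(\lambda_-)$.

The inverse of $U$ is the increasing concave function
$G(u)=\frac12\int_1^{1+u}\min(t^{-1/2},\gamma/t)\,dt$. Let
$\lambda=x\lambda_-$ with $x$ near one. For $b\in\R^S$, put
$t_j=|b_j|/\lambda$ and $u_j=s(b_j-\bo_j)^2/\sigma^2$. Uniformly in $b$, and up
to factors $1+O(|x-1|)+o_p(1)$, the quantities $\Delta_\lambda(b)/\sigma^2$ and
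$\Psi_\lambda(R(b))/\sigma^2$ equal
\[
 \frac1s\sum_j\frac{\bar\rho(t_j)}\alpha\qquad\text{and}\qquad
 G\Big(\frac1s\sum_ju_j\Big),
\]
respectively. If $t_j\leq\kappa$ and $b_j\bo_j\geq0$, then
$\sqrt{u_j}=|\sqrt\nu-t_j/\sqrt\alpha|+O(|x-1|)+o_p(1)$. The opposite sign only
increases $u_j$.

Suppose that $\nu>\nu_*$. Then $\sqrt\nu-t/\sqrt\alpha$ exceeds
$U(\bar\rho(t)/\alpha)^{1/2}$ by a fixed positive amount on $[0,\kappa]$.
Hence, for some $c>0$ and $x$ near one,
$G(u_j)\geq(1+c)\bar\rho(t_j)/\alpha$ for all $b$ and $j$, with probability
tending to one. By Jensen's inequality, Equation~\eqref{eq:condition} holds
with the constant $1-\delta$ at $x=(1+\delta)/(1-\delta)$ when $\delta$ is
small. The inner interval in Equation~\eqref{eq:band} is then nonempty.

Suppose that $\nu<\nu_*$. Some $t\in[0,\kappa]$ satisfies
$G((\sqrt\nu-t/\sqrt\alpha)^2)<\bar\rho(t)/\alpha$. Indeed, take
$t=\sqrt{\alpha\nu}$ if this is below $\kappa$, and otherwise take a maximizer
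in Equation~\eqref{eq:nustar}. For small $\delta$, the vector
$b=\lambda t\operatorname{sign}(\bo_S)$ violates Equation~\eqref{eq:condition}
with the constant $1+\delta$ at $x=1-2\delta$. The outer interval is then
empty.

Finally, let $\alpha\leq1/4$, $z=\bar\rho(t)/\alpha$, and
$z_0=\gamma/(2\alpha)\geq z$. Equation~\eqref{eq:class} gives
$\bar\rho(t)\leq(\gamma-t)^2/(2\gamma)$ for $t\leq\kappa$, so
\[
 t/\sqrt\alpha+\sqrt{U(z)}\leq\sqrt{2\gamma z_0}
 +\sqrt z\,\big\{\sqrt{U(z)/z}-\sqrt{2\gamma}\big\}.
\]
The ratio $U(z)/z$ is increasing because $U$ is convex and $U(0)=0$. Also
$U(z_0)\geq\gamma^2(e^{1/\alpha-2}-1)\geq\gamma^2/\alpha=2\gamma z_0$. The
right side is therefore at most $\sqrt{U(z_0)}$, which the left side attains at
$t=0$. Thus $\nu_*=U(z_0)$, which is Equation~\eqref{eq:closed}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cor}}\label{sec:p4}
\begin{proof}
Choose $\eta\in(0,1/6)$, depending only on $\delta$, so that $s'=s/(1-3\eta)$
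and $m=n-s'$ satisfy $m\geq\delta n/2$ and $s'/m\leq(1+\delta)s/(n-s)$. Let
$k=\lfloor c_1n/t\rfloor$ with $c_1$ small, so that $p^k\leq e^{c_1n}$. Apply
the singular value bounds to $X_{S\cup A}$ for $|A|=\min(k,|N|)$, and Gaussian
tail bounds to $\varepsilon$. With probability at least $1-Ce^{-t}$, the
hypothesis of Lemma~\ref{lem:curv} holds for $Z=X$ with constants $a_->0$ and
$a_+\geq1$, and also $\sh^2\leq2\sigma^2$ and
$\|g\|_\infty\leq C_1\sigma\sqrt{t/n}$. None of the events in this proof
depends on $\lambda$.

\emph{Step 1: null consistency.} We claim that $F(b)\geq-\eta P_\lambda(b_N)$
for all $b$. This is immediate if $\eta P_\lambda(b_N)\geq\sigma^2$. Otherwise,
for large $C$ in Equation~\eqref{eq:corband}, Lemma~\ref{lem:curv} applies to
$b-\bo$, and $\|g\|_\infty\leq\lambda\min(\eta,a_-^2)/4$.
Equation~\eqref{eq:expand} gives
\[
 F(b)\geq a_-^2\|b_N\|_2^2/4-\|g\|_\infty\|b_N\|_1-\eta P_\lambda(b_N)/2 .
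\]
The product $\|g\|_\infty|b_j|$ is at most $\eta p_\lambda(|b_j|)/2$ if
$|b_j|\leq\gamma\lambda$, and at most $a_-^2b_j^2/4$ otherwise. The claim
follows.

\emph{Step 2: reduction to subsets.} Put $v=1/(2\gamma a_+^2)$ and
\[
 \widetilde H(b)=vF(b)+\lambda^2\sum_{j\in S}\rho_0(|b_j|/\lambda)
 +(1-2\eta)\lambda^2\sum_{j\in N}\rho_0(|b_j|/\lambda)-\frac{\gamma s\lambda^2}2 .
\]
Then $H_\lambda(b)-\widetilde H(b)\geq(1-v)F(b)+2\eta P_\lambda(b_N)$. The
right side is positive if $b_N\neq0$, by Step~1. It is also positive if $b_N=0$
and $b\neq\bo$. It therefore suffices to prove $\widetilde H\geq0$.

By the choice of $v$, the function $\widetilde H$ is concave in each coordinate
on $[0,\gamma\lambda]$ and on $[-\gamma\lambda,0]$. Moving coordinates to
endpoints one at a time, we may assume that every nonzero entry of $b$ has
magnitude at least $\gamma\lambda$. Let $A$ be the support of $b$,
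$\ell=|S\setminus A|$, and $q=|A\setminus S|$. Then
\[
 \widetilde H(b)=vF(b)+\{(1-2\eta)q-\ell\}\gamma\lambda^2/2 .
\]
By Step~1, this is nonnegative if $(1-3\eta)q\geq\ell$. The remaining sets have
$\ell\geq1$, $q\leq2\ell$, and $|A|\leq s'$. For them it suffices to show
\begin{equation}
 \|M_Ay\|_2^2-\|M_Sy\|_2^2\geq\gamma n\lambda^2\ell/v .
 \label{eq:sep}
\end{equation}

\emph{Step 3: separation.} Fix such a set $A$. By Gaussian regression,
$X\beta^0$ is a vector in the span of $X_A$ plus a vector
$u\sim N(0,\tau^2I_n)$ independent of $(X_A,\varepsilon)$, where
$\tau^2\geq\phi\ell\beta_{\min}^2$. We have
$\|M_Sy\|_2^2\leq\|M_{S\cap A}\varepsilon\|_2^2
=\|M_A\varepsilon\|_2^2+\sigma^2K_A$ with $K_A\sim\chi_q^2$. Also
$u^\T M_A\varepsilon=\sigma\|M_Au\|_2Z_A$ with $Z_A\sim N(0,1)$. The left side
of Equation~\eqref{eq:sep} is thus at least
\[
 \tfrac12\|M_Au\|_2^2-\sigma^2(2Z_A^2+K_A).
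\]
At most $(2p)^{3\ell}\leq e^{3\ell t}$ of these sets have a given $\ell$. With
probability at least $1-Ce^{-t}$, the subtracted term is therefore at most
$C_2\sigma^2\ell t\leq n\lambda^2\ell$ for all of them.

Next, $\|M_Au\|_2^2/\tau^2$ is chi-square with $d\geq m$ degrees of freedom,
and $\Pr(\chi_d^2\leq xd/e)\leq x^{d/2}\leq x^{m/2}$ for $0<x\leq1$. The number
of sets of size at most $s'$ is at most
$(p/s)^{s'}(1+s/p)^p\leq(ep/s)^{s'}$. Take $x=e^{-2}(ep/s)^{-2s'/m}$. With
probability at least $1-e^{-m}\geq1-e^{-t}$, all these sets satisfy
\[
 \|M_Au\|_2^2\geq e^{-3}m\,\phi\,\ell\,\beta_{\min}^2(ep/s)^{-2s'/m}.
\]
The upper bound in Equation~\eqref{eq:corband}, with $c$ small, now gives
Equation~\eqref{eq:sep}.
\end{proof}

\section*{References}
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Cand\`es, E., Romberg, J., and Tao, T. (2006). Stable signal recovery from
incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.} 59.

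Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random
matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces} I.

Derrida, B. (1985). A generalization of the random energy model which includes
correlations between energies. \emph{J. Physique Lett.} 46.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized
likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96.

Kim, Y., Choi, H., and Oh, H.-S. (2008). Smoothly clipped absolute deviation on
high dimensions. \emph{J. Amer. Statist. Assoc.} 103.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence:
a case for nonconvex regularization. \emph{Ann. Statist.} 45.

Mallat, S. and Zhang, Z. (1993). Matching pursuits with time-frequency
dictionaries. \emph{IEEE Trans. Signal Process.} 41.

Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey.
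\emph{S\'eminaire d'Analyse Fonctionnelle} 1980--1981.

Sakata, A. and Obuchi, T. (2021). Perfect reconstruction of sparse signals with
piecewise continuous nonconvex penalties and nonconvexity control.
\emph{J. Stat. Mech.}; arXiv:1902.07436.

Shen, X., Pan, W., Zhu, Y., and Zhou, H. (2013). On constrained and regularized
high-dimensional regression. \emph{Ann. Inst. Statist. Math.} 65.

Soubies, E., Blanc-F\'eraud, L., and Aubert, G. (2015). A continuous exact
$\ell_0$ penalty (CEL0) for least squares regularized problem.
\emph{SIAM J. Imaging Sci.} 8.

Venkataramanan, R., Sarkar, T., and Tatikonda, S. (2014). Lossy compression via
sparse linear regression: computationally efficient encoding and decoding.
\emph{IEEE Trans. Inform. Theory} 60.

Wang, W., Wainwright, M. J., and Ramchandran, K. (2010). Information-theoretic
limits on sparse signal recovery: dense versus sparse measurement matrices.
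\emph{IEEE Trans. Inform. Theory} 56.

Wang, Z., Liu, H., and Zhang, T. (2014). Optimal computational and statistical
rates of convergence for sparse nonconvex learning problems.
\emph{Ann. Statist.} 42.

Woodworth, J. and Chartrand, R. (2016). Compressed sensing recovery via
nonconvex shrinkage penalties. \emph{Inverse Problems} 32.

Y\"uzba\c{s}{\i}, B. (2026). The Lambert penalty: logarithmic shrinkage for
sparse regression. arXiv:2610.09627.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave
penalty. \emph{Ann. Statist.} 38.

Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization
for high-dimensional sparse estimation problems. \emph{Statist. Sci.} 27.

\end{document}
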